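# Discarding the worst point: the exact safeguard for a subspace inertial method for monotone equations

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The subspace inertial line search algorithm (`SILSA`) of Kimiaei, Ibrahim and Ghaderi stores $m$ points and overwrites the one with the largest residual norm. It extrapolates along a combination $s_k$ of these points, under the safeguard $e_k\|s_k\|^2\le\eta_k=k^{-2}$ on the extrapolation step size $e_k$. We determine what safeguards of this form guarantee. We assume strictly decreasing weights, a constant first trial step, and nonincreasing $\eta_k>0$ with $\inf\eta_{k+1}/\eta_k>0$.

For every $m\ge2$ and every cap in $(0,1)$ on $e_k$, the iterates converge on all solvable Lipschitz monotone equations if and only if $\sum\sqrt{\eta_k}<\infty$. For $\eta_k=k^{-2}$ they can diverge like $\ln k$. For $\eta_k=k^{-p}$, one smooth strongly monotone scalar equation needs $\Omega(\varepsilon^{-2/p})$ iterations from suitable initial points to reach residual $\varepsilon$, against $O(\ln\varepsilon^{-1})$ without inertia. We prove a matching upper bound for strongly monotone equations when the trial step is below the reciprocal of the Lipschitz constant. If the oldest point is overwritten instead, a small cap gives convergence without any safeguard.

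**KEYWORDS**

Monotone equations; projection method; inertial technique; counterexample; complexity lower bound

## 1. Introduction

This paper studies the limits of subspace inertia for the equation

$$F(x)=0,\qquad x\in\mathbb R^n,\tag{1}$$

where $F$ is monotone and Lipschitz continuous and only its values are available. The goal is a point whose Euclidean residual norm $\|F(x)\|$ is at most a given $\varepsilon$.

Many derivative-free methods for (1) descend from the hyperplane projection method of Solodov and Svaiter [2]. A popular modification starts each iteration from the inertial point $x_k+e_k(x_k-x_{k-1})$. Alvarez and Attouch [3] proved that the inertial proximal method converges when $0\le e_k\le\bar e<1$ and

$$\sum_k e_k\|x_k-x_{k-1}\|^2<\infty.\tag{2}$$

Alvarez [4] extended this to a projection-proximal method. Ibrahim et al. [5] enforced (2) in a derivative-free method by bounding its $k$th term by $k^{-2}$.

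Extrapolation from several earlier iterates, selected by their indices, is analyzed in [6,7]. Kimiaei, Ibrahim and Ghaderi [1] proposed to select them by quality. Their algorithm `SILSA` overwrites the stored point with the largest residual norm and extrapolates along a combination $s_k$ of the stored points. It keeps the safeguard $e_k\|s_k\|^2\le\eta_k$ with $\eta_k=k^{-2}$. They state that the iterates are bounded and converge to a solution, with complexity $O(\varepsilon^{-2})$ [1, Lemma 4.1, Theorems 4.3 and 4.5].

There are two natural conditions on such a safeguard. The analogue of (2) is $\sum\eta_k<\infty$. The stronger condition $\sum\sqrt{\eta_k}<\infty$ makes the inertial terms summable errors, which are harmless whatever their directions [8]. The choice $k^{-2}$ satisfies the first and just misses the second. The analysis in [1] infers $\sum\|s_k\|<\infty$ from the safeguard, and we show that this inference fails.

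Other uses of memory for monotone problems include Anderson acceleration of projection methods [9] and subspace directions with an angle safeguard [10]. On the negative side, Jia et al. [11] show that the residual of an Anderson candidate cannot be certified from the history alone. Kuruzov et al. [12] show that old memory can slow down subspace minimization. We know of no earlier necessary condition on the safeguard for the replacement rule of `SILSA`.

### 1.1. Contribution

We consider `SILSA` with strictly decreasing weights, as in its implementation, with the first trial step held constant, and with any safeguard satisfying (4) below. Let $h$ be the coefficient of $-F$ in that trial step and $L$ the Lipschitz constant of $F$.

- **Exact safeguard** (Theorem 4.4). The iterates converge on every solvable problem if and only if $\sum\sqrt{\eta_k}<\infty$. Otherwise they can diverge like $\sum_{j\le k}\sqrt{\eta_j}$, the fastest order the safeguard permits. This happens for the gradient of a smooth convex function on $\mathbb R^2$, however small the cap on $e_k$.
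- **Exact complexity under strong monotonicity** (Theorems 4.5 and 4.6). For $\eta_k=k^{-p}$, the worst-case iteration count on strongly monotone equations with $hL<1$ has order $\varepsilon^{-2/p}$. For the safeguard of [1], inertia can thus raise the count from $O(\ln\varepsilon^{-1})$ to order $\varepsilon^{-1}$.
- **The cause** (Theorem 4.7). If the oldest point is overwritten and the cap is at most $1/(8m^2)$, convergence needs no safeguard. If also $hL<1$, then $O(\varepsilon^{-2})$ iterations suffice.

For merely monotone equations with $hL<1$ and $\eta_k=k^{-2}$, we prove the upper bound $O(\varepsilon^{-2}\ln^2\varepsilon^{-1})$. We do not know whether its logarithm is needed. The adaptive trial step of [1] can prevent convergence altogether (Proposition 4.8), which is why we hold that step constant.

The divergence example draws on two older ideas. Chazan and Miranker [13] obtained divergence from an adversarial update schedule. McKinnon [14] designed functions that force a replacement pattern on the Nelder–Mead method. Here one coordinate drifts under a bad schedule, while a second makes the residual ranking follow that schedule. The sufficiency half of Theorem 4.4 is the usual quasi-Fejér argument [8].

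### 1.2. Organization of the paper

Section 2 states the assumptions and the algorithm. Section 3 isolates two effects of the stored points, a drift and a trap. Section 4 proves the convergence and complexity theorems and treats two variants. Section 5 concludes.

## 2. Preliminaries

We use the assumptions of [1]:

**(A1)** $F$ is continuously differentiable and $L$-Lipschitz.

**(A2)** $(F(x)-F(y))^T(x-y)\ge0$ for all $x,y$.

**(A3)** Equation (1) has a solution $x^*$.

We put $R:=\|x_0-x^*\|$. The map is *$\mu$-strongly monotone* if the left side of (A2) is at least $\mu\|x-y\|^2$, where $\mu>0$. The letter $C$ denotes positive constants that are independent of the iteration index and of $\varepsilon$.

### 2.1. Subspace inertial point

Fix $m\ge2$, a cap $\bar e\in(0,1)$, and weights

$$\lambda_1>\dots>\lambda_{m-1}>0,\qquad \sum_{j=1}^{m-1}\lambda_j=1.\tag{3}$$

Fix also a positive sequence $\{\eta_k\}_{k\ge1}$ such that, for some $q\in(0,1)$,

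$$q\nu_k\le\nu_{k+1}\le\nu_k,\qquad\text{where }\nu_k:=\sqrt{\eta_k}.\tag{4}$$

We write $S_N:=\sum_{k=1}^N\nu_k$. Every sequence $k^{-p}$ with $p>0$ satisfies (4). The experiments in [1] use $m=10$, $\bar e=10^{-4}$ and weights satisfying (3).

Let $X_1,\dots,X_m$ be the columns of the memory at iteration $k$. Put $\lambda_m:=0$ and $b_j:=\lambda_{j-1}-\lambda_j$ for $2\le j\le m$. The $b_j$ are positive, and their sum is $\lambda_1\in[1/m,1]$. Define

$$s_k:=\sum_{j=1}^{m-1}\lambda_j(X_{j+1}-X_j)=\sum_{j=2}^mb_j(X_j-X_1),\tag{5}$$

$$e_k:=\min\{\bar e,\ \eta_k\|s_k\|^{-2}\},\qquad w_k:=x_k+e_ks_k,\tag{6}$$

with $e_k=\bar e$ if $s_k=0$. Formula (5) needs $m$ points, and [1] does not specify it before they are available. We take $s_k=0$ for $k<m-1$. By (6),

$$\iota_k:=\|w_k-x_k\|\le\nu_k\qquad(k\ge1).\tag{7}$$

### 2.2. The algorithm

The remaining tuning parameters are $c,r\in(0,1)$ and $\sigma,\delta>0$. We put $h:=c\delta$. Initially $x_0$ occupies column 1. Iteration $k\ge0$ has four steps.

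**(S1) (Inertial point and direction)** Compute $w_k$ and $F_k:=F(w_k)$. Put $d_0:=-cF_0$ and, for $k\ge1$,

$$d_k:=-cF_k+\beta_k\Big(d_{k-1}-\frac{F_k^Td_{k-1}}{\|F_k\|^2}F_k\Big),\qquad\beta_k:=\frac{F_k^T(F_k-F_{k-1})}{c\|F_{k-1}\|^2}.\tag{8}$$

This is the spectral Liu–Storey direction [1, (20)–(22)]. It satisfies $F_k^Td_k=-c\|F_k\|^2$.

**(S2) (Line search)** Let $\alpha_k$ be the first $\alpha\in\{\delta,r\delta,r^2\delta,\dots\}$ with

$$-F(w_k+\alpha d_k)^Td_k\ge\sigma\alpha\|F(w_k+\alpha d_k)\|\,\|d_k\|^2.\tag{9}$$

It exists by continuity. Put $z_k:=w_k+\alpha_kd_k$.

**(S3) (Projection)** Put

$$x_{k+1}:=w_k-\frac{F(z_k)^T(w_k-z_k)}{\|F(z_k)\|^2}F(z_k).\tag{10}$$

**(S4) (Update of the memory)** If $k<m-1$, store $x_{k+1}$ in column $k+2$. Otherwise it overwrites a column with the largest residual norm.

The algorithm stops as soon as an evaluated point has residual norm at most $\varepsilon$. Statements about convergence refer to $\varepsilon=0$.

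In [1] the first trial step $\delta$ is multiplied or divided by a factor $\omega_d$ after each iteration. The version above corresponds to $\omega_d=1$, and Proposition 4.8 treats $\omega_d>1$.

Our examples have dimension one or two. They extend to larger dimensions by appending components $\mu x_i$ and starting the new variables at zero.

## 3. Two effects of the stored points

### 3.1. A schedule that produces drift

We first consider a coordinate that is moved only by inertia, and suppose that we may choose which column is overwritten. Let $t_0=0<t_1=\dots=t_{m-1}\le\nu_m$ fill the columns. For $k\ge m-1$ let

$$t_{k+1}=t_k+e_ku_k,\qquad u_k=\sum_{j=2}^mb_j(X_j-X_1),\qquad e_k=\min\Big\{\bar e,\frac{\eta_k}{u_k^2+v_k^2}\Big\}.\tag{11}$$

The numbers $v_k$ are arbitrary subject to $|v_k|\le\nu_k$. They will account for a second coordinate.

The schedule writes $t_m$ into column 1 and then proceeds in *rounds* $i=0,1,2,\dots$. A round starts at an index $k_0$ such that $t_{k_0}$ has just entered column 1. It writes $t_{k_0+1},\dots,t_{k_0+m-1}$ into columns $2,\dots,m$. For $k\ge k_0+m-1$ it continues as follows.

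- If $i$ is odd and $|t_k-t_{k_0}|<2m\nu_k$, then $t_{k+1}$ overwrites column $m$.
- Otherwise $t_{k+1}$ overwrites column 1, and the next round starts at $k_1:=k+1$.

Even rounds therefore have exactly $m$ iterations. Put

$$\underline e:=\min\{\bar e,\ q^{4m}/(10m^2)\},\qquad\kappa:=\underline e\,\min_jb_j.$$

**Lemma 3.1.** *Under this schedule:*

**(i)** *$e_k\ge\underline e$ for all $k\ge m-1$.*

**(ii)** *Every round has at most $M$ iterations, where the integer $M$ depends only on $t_1$ and the tuning parameters.*

**(iii)** *$t_k\ge-2^mt_1$ and $t_k\ge S_k/C-C$ for all $k$.*

**Proof.** Suppose that at the start of a round all other columns lie strictly on one side of $t_{k_0}$. Then $u_k$ points to that side throughout the round, so $t_k$ moves strictly monotonically. At the end, columns $2,\dots,m$ lie strictly between $t_{k_0}$ and $t_{k_1}$. The supposition therefore holds again, with the side reversed. Since $t_m>t_1$, even rounds move left and odd rounds move right. Moreover $|t_{k+1}-t_k|\le\nu_k$, as in (7).

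**(i)** Put $\ell_k:=|t_k-t_{k_0}|$ for $k_0\le k\le k_1$. If $k\le k_0+m$, then $\ell_k\le m\nu_{k_0}$. Otherwise $\ell_{k-2}<2m\nu_{k-2}$, so $\ell_k\le(2m+2)\nu_{k-2}$. In both cases $\ell_k\le3mq^{-m}\nu_k$.

The points left in columns $2,\dots,m$ from before the round are thus within $3mq^{-m}\nu_{k_0}$ of $t_{k_0}$. For round 0 this follows from $t_m-t_1\le t_1\le\nu_m$. These points are gone after $m-1$ iterations. Hence $|u_k|\le3mq^{-2m}\nu_k$, a bound that also holds for $k=m-1$. Now (11) gives (i).

**(ii)** For $k_0<k<k_1$, the point $t_k$ is in one of the columns $2,\dots,m$. Hence

$$|t_{k+1}-t_k|\ge\kappa\ell_k,\qquad \ell_{k+1}\ge(1+\kappa)\ell_k.$$

For $k=k_0$, column $m$ holds $t_{k-1}$. So for every $k\ge m$ we have $|t_{k+1}-t_k|\ge\kappa|t_k-t_{k-1}|$.

Since $t_m-t_{m-1}\ge\kappa t_1$, the first step of round 1 has length at least $\kappa^{m+2}t_1$. The last step of an odd round has length at least $2m\kappa\nu_{k_1-1}$. The first step of the next odd round therefore has length at least $2m\kappa^{m+2}\nu_{k_1-1}$. As $\ell_k$ grows geometrically and $\nu_k$ does not increase, (ii) follows.

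**(iii)** During round 0, the largest distance of a stored point from $t_m$ at most doubles in each iteration. It is initially at most $t_1$, so $t_k\ge-2^mt_1$ in this round.

An odd round advances by at least $2m\nu_{k_1}$, and the following even round retreats by at most $m\nu_{k_1}$. During such a pair, $t_k$ never falls below its value at the start of the pair. The net gain is at least $m\nu_{k_1}\ge mq^M\nu_{k_0}$. This is at least $mq^M/(2M)$ times the sum of $\nu_k$ over the pair. Summing over the completed pairs proves (iii). □

### 3.2. A good point that acts as a trap

By (5), inertia pushes away from column 1. If that column holds a very good point, the algorithm retains it and is pushed away from it for a long time.

Let $n=1$ and put

$$\mu:=\frac{\bar e}{5mh},\qquad\theta:=1-h\mu.$$

Then $\theta\ge0.9$ and $\theta^m\ge0.8$. We consider $F(x)=(x-T(x))/h$, where $T$ is smooth, $T(0)=0$ and $0\le T'\le\theta$. Thus $\mu\le F'\le1/h$.

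In dimension one, $d_k=-cF_k$ and $x_{k+1}=z_k$. If $w_k>0$, every trial point lies in $[T(w_k),w_k]$.

**Lemma 3.2.** *Let $0<B\le\nu_m/3$ and $0<\xi\le\bar e\lambda_1B/40$, and let $T(x)=\theta x$ on $[-\xi,B]$. Suppose that at iteration $m$, column 1 holds $x_m$ with $|x_m|=\xi$, and the other columns lie in $[B/2,2B]$. Then $T(w_k)\ge2\xi$ for every $k\ge m$ with $\nu_k\ge3\xi$.*

**Proof.** We have $\lambda_1(B/2-\xi)\le s_m\le3B$. So $e_m=\bar e$ and $w_m\ge\bar e\lambda_1B/2-2\xi\ge0.45\,\bar e\lambda_1B$. Consequently

$$x_{m+1}\ge T(w_m)\ge0.4\,\bar e\lambda_1B\ge16\xi.\tag{12}$$

Let $k>m$ with $\nu_k\ge3\xi$, and assume inductively that $x_{m+1},\dots,x_k\ge2\xi$. Column 1 has then remained the best column and has not been overwritten. For $m<j\le k$, this gives $s_j\ge\lambda_1\xi$ and

$$x_{j+1}\ge T(w_j)\ge\theta\min\{x_j,B\}.$$

If $x_k\ge4\xi$, the claim follows.

Suppose that $x_k<4\xi$. The last inequality and (12) show that $k>2m$ and that the last $m$ iterates are below $8\xi$. Each of them overwrote the largest stored point, so all columns are below $8\xi$. Thus $\lambda_1\xi\le s_k\le9\xi$, and

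$$e_ks_k\ge\min\{\bar e\lambda_1\xi,\ \eta_k/(9\xi)\}=\bar e\lambda_1\xi.$$

Since $\bar e\lambda_1\ge3(1-\theta)$, we obtain $T(w_k)\ge\theta(2+\bar e\lambda_1)\xi\ge2\xi$. □

## 4. Convergence analysis and complexity

### 4.1. Some auxiliary results

This subsection assumes (A1)–(A3) and applies to every replacement rule. Put

$$a_k:=\|x_{k+1}-w_k\|,\quad D_k:=\|w_k-x^*\|,\quad g_k:=\min\{1,\|F_k\|\},\quad\tau_k:=\frac{\|d_k+cF_k\|}{c\|F_k\|}.$$

Then $\tau_0=0$ and $\|d_k\|^2=c^2(1+\tau_k^2)\|F_k\|^2$.

**Lemma 4.1.** *The iterates satisfy*

$$\|x_{k+1}-x^*\|^2=D_k^2-a_k^2-2a_k\frac{F(z_k)^T(z_k-x^*)}{\|F(z_k)\|}\le D_k^2-a_k^2,\tag{13}$$

$$\sigma\|z_k-w_k\|^2\le a_k\le\|z_k-w_k\|\le1/\sigma,\tag{14}$$

$$D_N^2+\sum_{k<N}a_k^2\le(R+S_N)^2,\tag{15}$$

$$\tau_k\le\frac{L(a_{k-1}+\iota_k)}{c\|F_{k-1}\|}(1+\tau_{k-1}).\tag{16}$$

*Moreover, there is $\gamma_0>0$ such that $\alpha_k\|F_k\|\ge\gamma_0g_k$ whenever $\tau_k\le1$.*

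**Proof.** Expanding (10) and using monotonicity gives (13). Since $a_k=F(z_k)^T(w_k-z_k)/\|F(z_k)\|$, (14) follows from (9) and the Cauchy–Schwarz inequality.

By (7) and (13), the norm of the vector $(D_N,a_0,\dots,a_{N-1})$ exceeds that of $(D_{N-1},a_0,\dots,a_{N-2})$ by at most $\nu_N$. This proves (15). Inequality (16) follows from $\|d_k+cF_k\|\le|\beta_k|\|d_{k-1}\|$ and $\|F_k-F_{k-1}\|\le L(a_{k-1}+\iota_k)$.

Finally, let $\tau_k\le1$ and $\alpha\le1/(4cL)$. Then

$$-F(w_k+\alpha d_k)^Td_k\ge\tfrac c2\|F_k\|^2,\qquad\|F(w_k+\alpha d_k)\|\le2\|F_k\|.$$

So (9) holds if also $\alpha\le1/(8c\sigma\|F_k\|)$. We may take $\gamma_0=\min\{\delta,\ r/(4cL),\ r/(8c\sigma)\}$. □

The next two results use the fact that short steps turn the direction back towards $-F_k$. This idea comes from the conjugate gradient analysis of Gilbert and Nocedal [15].

**Proposition 4.2.** *Consider an infinite run. If $a_k\to0$, $\iota_k\to0$, and $\|x_k-x^*\|$ converges for every solution $x^*$, then $x_k$ converges to a solution.*

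**Proof.** Suppose that $\inf\|F_k\|>0$. Then (16) gives $\tau_k\to0$. For large $k$, Lemma 4.1 yields $a_k\ge\sigma c^2\gamma_0^2g_k^2$, contradicting $a_k\to0$.

Hence $\liminf\|F_k\|=0$, and the bounded sequence $x_k$ has a cluster point that solves (1). The distance to this point converges, so its limit is zero. □

**Proposition 4.3.** *Let $hL<1$. There are $\gamma_1,\gamma>0$, depending only on $L,c,r,\sigma,\delta$, such that $a_k\ge\gamma_1g_k$ whenever $\tau_k\le\tau_*:=\sqrt{(1-hL)/2}$, and*

$$\sum_{k=1}^N\ln(1+\zeta_k)\ge\gamma N,\qquad\text{where }\zeta_k:=\frac{a_{k-1}+\iota_k}{g_{k-1}}.\tag{17}$$

**Proof.** If $\tau_k\le\tau_*$, then $\|F(z_k)\|\le2\|F_k\|$ and

$$-F(z_k)^Td_k\ge c\big(1-hL(1+\tau_k^2)\big)\|F_k\|^2\ge\tfrac c2(1-hL)\|F_k\|^2.$$

The first claim follows with $\gamma_1=c(1-hL)\gamma_0/4$.

Put $K:=2L/(c\tau_*)$. By (16), $\tau_k\le K\zeta_k\max\{\tau_*,\tau_{k-1}\}$. Divide $\{1,\dots,N\}$ into blocks, starting a new block at each $k$ with $\tau_{k-1}\le\tau_*$.

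Consider a block $\{k,\dots,k+l\}$. If $l=0$, we use $\zeta_k\ge\gamma_1$. If $l\ge1$, then

$$\tau_*<\tau_{k+l-1}\le\tau_*\prod_{i=k}^{k+l-1}K\zeta_i.$$

Since $t\mapsto\ln(1+\exp t)$ is convex and increasing, this block contributes at least $l\ln(1+1/K)$ to the sum. Thus (17) holds with $\gamma=\frac12\ln(1+\min\{\gamma_1,1/K\})$. □

### 4.2. Convergence analysis

**Theorem 4.4.** *Fix any tuning parameters as in Section 2.*

**(i)** *If $\sum\sqrt{\eta_k}<\infty$, then under (A1)–(A3) `SILSA` stops at a solution or its iterates converge to one.*

**(ii)** *If $\sum\sqrt{\eta_k}=\infty$, there are a convex $C^\infty$ function on $\mathbb R^2$, whose gradient $F$ satisfies (A1)–(A3), and an initial point such that `SILSA` never stops and $\|x_k\|=\Theta(S_k)$.*

**Proof.** **(i)** We have $\|x_{k+1}-x^*\|\le\|x_k-x^*\|+\nu_k$, so these distances converge. By (7) and (15), Proposition 4.2 applies.

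**(ii)** The upper bound on $\|x_k\|$ follows from (13) and (15). For the example, we choose $\rho>0$ small in terms of the tuning parameters, and then $\xi>0$ small in terms of $\rho$. Constants in $O(\xi)$ may depend on $\rho$, but not on $k$ or on the integers chosen below. We write $x_k=(t_k,y_k)$.

*Step 1: a family of maps.* Put $\rho_0:=\rho$ and $\rho_{j+1}:=\rho_j^{\,j+2}$, so that $\rho_{j+1}\le\rho\rho_j$. The disjoint intervals

$$I:=[\kappa/2,\ (1+2\bar e)/3],\qquad J:=[(2+\bar e)/3,\ 3]$$

contain $[\kappa,\bar e]$ and $[1,2]$, respectively, in their interiors. Let $\chi_I,\chi_J$ be smooth odd functions, equal to 1 on $I$ and $J$ respectively, with disjoint supports in $\{\kappa/4\le|y|\le4\}$. For integers $\pi_I(j),\pi_J(j)>j$, define

$$T(y):=\sum_{j\ge0}\Big(\rho_{\pi_I(j)}\,\chi_I(y/\rho_j)+\rho_{\pi_J(j)}\,\chi_J(y/\rho_j)\Big).$$

For small $\rho$ the summands have disjoint supports. The $l$th derivative of the $j$th summand is $O(\rho_j^{\,j+2-l})$. Hence, for every choice of the integers, $T$ is $C^\infty$ and $|T'|\le1/2$.

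The function $G(y):=y-T(y)$ is odd and strictly increasing, with $|y|/2\le|G(y)|\le3|y|/2$. We take

$$F(t,y):=\frac1h\big(-\psi(y-t),\ G(y)+\psi(y-t)\big).\tag{18}$$

Here $\psi$ is smooth and nondecreasing. It rises from $0$ to $\xi$ on a compact subinterval of $(0,\infty)$, fixed in Step 2, and is constant on either side. Thus $F$ is the Lipschitz gradient of a convex $C^\infty$ function, and $F(0,0)=0$. We set $\pi_J(j):=j+1$ for $j\le m-1$.

*Step 2: the first iteration.* Let $x_0:=(0,\rho_0)$, and require $\psi=\xi$ on $[\rho_1-2\xi,\infty)$. The first trial point is $z_0=(\xi,\rho_1-\xi)$, and $hF(z_0)=(-\xi,\rho_1-\rho_2)$.

As $\xi\to0$, the angle between $F(z_0)$ and $x_0-z_0$ tends to zero. So (9) holds for small $\rho$ and $\xi$. By (10),

$$t_1=\Lambda\xi+O(\xi^2),\qquad y_1=\rho_1-\xi+O(\xi^2),\qquad\Lambda:=\frac{\rho_0-\rho_1}{\rho_1-\rho_2}>2.$$

Therefore $0<t_1\le\nu_m$ and $0<y_1-t_1<\rho_1-2\xi$. We fix $\psi$ so that it also vanishes on $(-\infty,y_1-t_1]$.

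*Step 3: labels.* We label points in the order in which the schedule of Section 3.1 discards them. Let $M$ be given by Lemma 3.1. The point $x_0$ has label 0. The $l$th point discarded in round $i$ has label $iM+l$, except that the last one has label $(i+1)M$.

Labels increase strictly with the time of discarding, and $x_j$ has label $j$ for $j\le m-1$.

The label of $x_{k+1}$ is determined by $t_0,\dots,t_{k+1}$. Indeed, a point entering column 1 is discarded last in the round that it starts. A point entering column $l\ge2$ is the $(l-1)$th to be discarded in the next round, unless $l=m$ and the test on $t_{k+1}$ calls for its immediate replacement.

*Step 4: forcing the schedule.* For $k\ge1$, consider the recursion

$$x_{k+1}=(\hat t_k,\ T(\hat y_k)),\qquad\text{where }w_k=(\hat t_k,\hat y_k),\tag{19}$$

in which the stored point with the largest $|y|$ is discarded. We choose the remaining integers inductively so that the schedule is followed and a point with label $j$ has $|y|=\rho_j$. The only exception is $y_1=\rho_1+O(\xi)$.

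The points $x_0,\dots,x_{m-1}$ have this property by Steps 1 and 2, and $t_1=\dots=t_{m-1}$.

Let $k\ge m-1$, and let $j$ be the smallest stored label. Then $j\ge k-m+1$. The point with label $j$ has the largest $|y|$, so it is discarded, as the schedule requires. The second coordinate $v_k$ of $s_k$ satisfies

$$|v_k|\le3\rho_j\le3\rho^{\,k-m+2}\le\nu_k$$

by (4), for small $\rho$. Thus Lemma 3.1 applies up to index $k$, and $e_k\ge\underline e$.

Now $\hat y_k=y_k+e_kv_k$ is a linear combination of the stored second coordinates. The discarded point enters it in one of two ways.

- If it is not $x_k$, its coefficient is $-e_k\lambda_1$ or some $e_kb_l$, with modulus in $[\kappa,\bar e]$.
- If it is $x_k$, it occupies column $m$, and its coefficient is $1+e_kb_m\in[1,2]$. This happens only for $j>M$.

All other points together contribute at most $6\rho\rho_j$. Hence $|\hat y_k|/\rho_j$ lies in $I$ in the first case and in $J$ in the second.

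Accordingly, we set $\pi_I(j)$ or $\pi_J(j)$ equal to the label of $x_{k+1}$. That label is known by Step 3 and exceeds $j$, and the integer has not been assigned before. This completes the induction. Integers that are never assigned are set to $j+1$. Note that $y_{k+1}$ is nonzero and has the sign of $\hat y_k$.

*Step 5: `SILSA` follows (19).* Consider the points $x_k,w_k$ with $k\ge1$ that differ from $x_1$. Their first coordinates are at least $-2^mt_1=-O(\xi)$. Their second coordinates are at most $\rho_1(1+2\bar e)/3$, because $\hat y_{m-1}<0$, $|\hat y_m|/\rho_1\in I$, and all the others have modulus at most $3\rho_2$.

For small $\xi$, the term $\psi$ in (18) therefore vanishes at these points and within distance $O(\xi)$ of them. It also vanishes at $x_1$. In particular, the residual norms rank the stored points by $|y|$.

For $k\ge1$ we have $F_k=(0,G(\hat y_k))/h$. By (8),

$$d_k=\big(d_k',\ -G(\hat y_k)/\delta\big),\qquad d_k'=\beta_kd_{k-1}',\qquad d_0'=\xi/\delta.$$

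Put $Q_k:=(d_k')^2/\|F_k\|$ and $\varrho_k:=\|F_k\|/\|F_{k-1}\|$. Then

$$Q_k\le c^{-2}\varrho_k(1+\varrho_k)^2Q_{k-1}.$$

For $k<m$, the ratios $\varrho_k$ are bounded independently of $\xi$. For $k\ge m$, we have $\varrho_k\le18\rho/\kappa$, since the discarded labels increase, and so $Q_k\le Q_{k-1}$. Thus $Q_k=O(\xi^2)$ and $d_k'=O(\xi)$, uniformly in $k$.

The first trial point is $(\hat t_k+\delta d_k',\,y_{k+1})$. There $F$ is a positive multiple of $F_k$. Condition (9) becomes

$$c\ge\sigma\delta\big(Q_k+c^2\|F_k\|\big),$$

which holds for small $\rho$ and $\xi$. The projection (10) then gives (19).

By induction, `SILSA` generates the sequence of Step 4 and never evaluates a zero. Lemma 3.1(iii) gives $\|x_k\|\ge S_k/C-C$. □

For $\eta_k=k^{-2}$, this example has $\|x_k\|=\Theta(\ln k)$, although $\sum e_k\|s_k\|^2<\infty$. Its residuals tend to zero rapidly while the iterates slide along the solution set. We show next that the residuals can also be delayed.

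### 4.3. Complexity results

**Theorem 4.5.** *Fix any tuning parameters as in Section 2, and put $\mu:=\bar e/(5mh)$ and $A:=\min\{1/\sigma,\nu_m\}$. In both situations below, `SILSA` does not stop in or before any iteration $k$ with*

$$\sqrt{\eta_k}\ge6\varepsilon/\mu.$$

**(i)** *There is one $C^\infty$ function $F:\mathbb R\to\mathbb R$, with $F(0)=0$ and $\mu\le F'\le L<1/h$, for which this holds for every small $\varepsilon>0$ on a nonempty open set of initial points in $(0,A)$. The set depends on $\varepsilon$.*

**(ii)** *For every small $\varepsilon>0$ there is a $C^\infty$ function $F:\mathbb R\to\mathbb R$, with $F(0)=0$ and $\mu\le F'\le1/h$, for which this holds for all $x_0\in[C\varepsilon,A]$. Without inertia, the same instances need at most $C$ iterations.*

*In particular, $\eta_k=k^{-p}$ requires $\Omega(\varepsilon^{-2/p})$ iterations.*

**Proof.** We use $F(x)=(x-T(x))/h$ as in Section 3.2. In both parts we will have $B\le\bar e\lambda_1A/5$, $T(A)\le2B$, and $T(x)=\theta x$ on $[0,B]$ and near zero.

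Such a $T$ preserves signs. If $0<|w_k|\le A$, then $\sigma\delta|d_k|=\sigma|w_k-T(w_k)|\le1$. The first trial is then accepted, and $x_{k+1}=T(w_k)$.

Let $x_0\in[B,A]$. The points $x_0,\dots,x_{m-1}$ decrease, and all but the first lie in $[B/2,2B]$. Since $|s_{m-1}|\le A\le\nu_{m-1}$, we have

$$w_{m-1}=x_{m-1}+\bar e\sum_{j=1}^{m-1}\lambda_j(x_j-x_{j-1})\in[-A,A].$$

This is a continuous function of $x_0$, and

$$\begin{aligned}w_{m-1}&\ge\theta^{m-1}B-(1-\theta)B\ge B/2&&\text{if }x_0=B,\\ w_{m-1}&\le2B-\bar e\lambda_1(x_0-2B)\le-B&&\text{if }x_0\ge5B/(\bar e\lambda_1).\end{aligned}\tag{20}$$

The point $x_m=T(w_{m-1})$ overwrites $x_0$ in column 1.

**(i)** Put $B:=\bar e\lambda_1A/5$. Choose a smooth concave $T$ with $T(x)=\theta x$ for $x\le B$, $\inf T'>0$ and $T(A)\le2B$. Then $hL=1-\inf T'<1$. By (20), for small $\varepsilon$ a nonempty open set of initial points gives

$$\xi:=x_m\in(\varepsilon/\mu,\ 2\varepsilon/\mu).$$

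**(ii)** Put $\xi:=2\varepsilon/\mu$ and $B:=40\xi/(\bar e\lambda_1)$. Choose a smooth $T\le2B$ with $0\le T'\le\theta$, equal to $\theta x$ on $[-\xi,B]$ and to $-\xi$ on $(-\infty,-B]$. By (20), every $x_0\in[5B/(\bar e\lambda_1),A]$ gives $x_m=-\xi$.

Without inertia, $0<x_{k+1}\le2B\theta^k$. As $B/\varepsilon$ is constant, a bounded number of iterations then suffices.

In both parts, Lemma 3.2 applies for small $\varepsilon$. As long as $\nu_k\ge6\varepsilon/\mu\ge3\xi$, every evaluated point has modulus at least $\xi$. Its residual is therefore at least $\mu\xi>\varepsilon$. □

The order $\varepsilon^{-2/p}$ in part (i) is exact, by the following upper bound.

**Theorem 4.6.** *Assume (A1)–(A3) and $hL<1$. Let $0<\varepsilon\le1/2$, and suppose that $\|F_k\|>\varepsilon$ for $k=0,\dots,N$.*

**(i)** *We have $N\le4(R+S_N)^2/(\gamma\varepsilon)^2$. Thus $N=O(\varepsilon^{-2})$ if $\sum\sqrt{\eta_k}<\infty$, and $N=O(\varepsilon^{-2}\ln^2\varepsilon^{-1})$ if $\eta_k=k^{-2}$.*

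**(ii)** *If $F$ is strongly monotone and $\eta_k=k^{-p}$ with $p>0$, then $N=O(\varepsilon^{-2/p})$. Without inertia, $N=O(\ln\varepsilon^{-1})$.*

*The constants depend only on the tuning parameters, $L$, a bound for $R$ and, in (ii), the modulus $\mu$ of strong monotonicity.*

**Proof.** **(i)** By (17), (15) and the Cauchy–Schwarz inequality,

$$\gamma\varepsilon N\le\sum_{k<N}a_k+S_N\le2\sqrt N\,(R+S_N).$$

**(ii)** Put $E_N:=\sum_{k=1}^N\ln(1+\nu_k/\varepsilon)$ and $H:=\ln\varepsilon^{-1}+E_N$. Since $\nu_k$ is bounded, $S_N\le CE_N$. Write $D_k^+:=\|x_{k+1}-x^*\|$.

If $D_k\le2/\sigma$, then $g_k\ge\min\{\sigma/2,\mu\}D_k$.

If $D_k>2/\sigma$, then $g_k\ge\min\{1,2\mu/\sigma\}$, and (14) gives $\|z_k-x^*\|\ge D_k/2$. By (13), $D_k^2-(D_k^+)^2\ge\mu a_kD_k/L$. Hence $D_k-D_k^+\ge\mu a_k/(2L)\ge\mu\sigma a_k^2/(2L)$.

In either case,

$$(a_k/g_k)^2\le C\big((a_k/D_k)^2+D_k-D_k^+\big).$$

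The differences $D_k-D_k^+$ with $k<N$ sum to at most $R+S_N$. Also $D_k>\varepsilon/L$ and $a_k\le D_k$, so (7) and (13) give

$$D_{k+1}\le D_k\Big(1-\frac{a_k^2}{2D_k^2}\Big)\Big(1+\frac{2L\nu_{k+1}}{\varepsilon}\Big).$$

Taking logarithms and summing yields $\sum_{k<N}(a_k/D_k)^2\le CH$. Therefore $\sum_{k<N}(a_k/g_k)^2\le CH$.

We now apply $\ln(1+s+t)\le s+\ln(1+t)$ in (17). This gives $\gamma N\le\sqrt{CNH}+E_N$, and hence $N\le CH$. Without inertia, the same argument holds with $S_N=E_N=0$.

For $\eta_k=k^{-p}$, put $\vartheta:=\min\{1,1/p\}$. From $\ln(1+t)\le t^\vartheta/\vartheta$ we obtain $E_N\le CN(N^{-p/2}/\varepsilon)^\vartheta$. So either $N\le C\ln\varepsilon^{-1}$ or $N^{-p/2}\ge\varepsilon/C$. □

### 4.4. Two variants

We first change only the replacement rule. The cap required below admits the default values of [1].

**Theorem 4.7.** *Assume (A1)–(A3). Let (S4) overwrite the oldest column, and let $e_k\in[0,\bar e]$ be arbitrary, with $\bar e\le1/(8m^2)$. Then the algorithm stops at a solution or converges to one. If $hL<1$, it needs $O(\varepsilon^{-2})$ iterations. If moreover $n=1$ and $F$ is strongly monotone, it needs $O(\ln\varepsilon^{-1})$ iterations. Both bounds are uniform for bounded $R$.*

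**Proof.** Put $x_i:=x_0$ for $i<0$, and define

$$\phi_k:=\|x_k-x^*\|^2,\qquad U_k:=D_k^2-\phi_k,\qquad P_k:=D_k^2-\phi_{k+1}\ge a_k^2.$$

The stored points have mutual distances at most $\Sigma_k:=\sum_{i=k-m+2}^k\|x_i-x_{i-1}\|$. Thus $\|s_k\|\le\Sigma_k$. The identity

$$2(x_k-x^*)^T(X_j-X_1)=\|X_j-x^*\|^2-\|X_1-x^*\|^2-\|X_j-x_k\|^2+\|X_1-x_k\|^2$$

then gives

$$|U_k|\le\bar e\sum_{i=k-m+2}^k|\phi_i-\phi_{i-1}|+2\bar e\,\Sigma_k^2.$$

Fix $0\le k_0\le N$ and put $\Phi:=\max_{k_0-m<i\le k_0}\phi_i$. Let $U$ and $P$ be the sums of $|U_k|$ and $P_k$ over $k_0\le k\le N$, and let $V:=\sum_{i=k_0-m+2}^{N+1}\|x_i-x_{i-1}\|^2$.

We have $\phi_{k+1}-\phi_k=U_k-P_k$ and $\|x_{k+1}-x_k\|\le a_k+\bar e\Sigma_k$. Also $\sum_{k=k_0}^N\Sigma_k^2\le m^2V$. Therefore

$$\sqrt V\le\sqrt{4m\Phi}+\sqrt P+\bar em\sqrt V,\qquad U\le\bar em(U+P+m\Phi)+2\bar em^2V,\qquad P\le\Phi+U.$$

Since $\bar em\le1/16$ and $2\bar em^2\le1/4$, these give in turn

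$$V\le\tfrac32P+23m\Phi,\qquad U\le\tfrac12P+7m\Phi,\qquad P\le15m\Phi.$$

Consequently

$$\sum_{k\ge k_0}\big(a_k^2+\iota_k^2+|\phi_{k+1}-\phi_k|\big)\le C\max_{k_0-m<i\le k_0}\phi_i.\tag{21}$$

With $k_0=0$, Proposition 4.2 gives convergence. If $hL<1$ and $\|F_k\|>\varepsilon$ for $k\le N$, where $\varepsilon\le1$, then (17) and (21) give $\gamma\varepsilon N\le CR\sqrt N$.

In the last case, $\tau_k=0$ and $D_k$ is bounded. Proposition 4.3 yields $\phi_{k+1}\le D_k^2\le Ca_k^2$. By (21), the tails $W_k:=\sum_{i>k}\phi_i$ satisfy $W_0\le CR^2$ and $W_k\le C(W_{k-m}-W_k)$. Hence they decay geometrically. □

Finally, we return to the rule (S4) and restore the adaptive first trial step of [1]. It starts from $\delta_0=\delta$ and uses the test

$$\tfrac12\|F(z_k)\|^2<\tfrac12\|F(w_k)\|^2-\bar\gamma\delta_k.\tag{22}$$

If (22) holds, then $\delta_{k+1}=\min\{\omega_d\delta_k,\delta\}$. Otherwise $\delta_{k+1}=\delta_k/\omega_d$. As in [1, Theorem 4.3], there is no lower threshold for $\delta_k$.

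For $\bar\gamma=0$, the examples of Theorems 4.4 and 4.5 pass (22) at every iteration, so they are unchanged. For $\bar\gamma>0$, the trap becomes permanent.

**Proposition 4.8.** *Let $\bar\gamma>0$ and $\omega_d>1$, with the other parameters as in Section 2. There are a strongly monotone, Lipschitz, $C^\infty$ function on $\mathbb R$ and an initial point for which $|F(x_k)|$, $|F(w_k)|$ and $|F(z_k)|$ are all bounded away from zero.*

**Proof.** Use the construction of Theorem 4.5(i), after decreasing $A$ so that $cA^2<\bar\gamma h^3$. If $0<w_k\le A$, then

$$\tfrac12\big(F(w_k)^2-F(z_k)^2\big)\le cL\delta_kF(w_k)^2<\bar\gamma\delta_k,$$

so (22) fails. Hence $\delta_0,\dots,\delta_{m-1}$ do not depend on $x_0\in[B,A]$.

The first step is unchanged, and (20) and (12) remain valid when later steps are shorter. We can therefore choose $x_0$ so that $x_m=\xi>0$ is as small as we please and $x_{m+1}\ge B':=0.4\,\bar e\lambda_1B$. Take

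$$\xi<\Pi B',\qquad\Pi:=\prod_{i\ge0}(1-h\mu\,\omega_d^{-i})>0.$$

While the other columns exceed $\xi$, column 1 is retained and $w_k\ge x_k$. If $w_k>B$, then $x_{k+1}\ge\theta B\ge B'$.

Along consecutive iterations with $w_k\le B$, the test always fails. The $i$th of these iterations, counted from zero, therefore multiplies $x_k$ by at least $1-h\mu\omega_d^{-i}$. By induction, $w_k\ge x_k=z_{k-1}\ge\Pi B'>\xi$ for all $k>m$. The earlier points are also positive. □

Thus, with the start-up convention of Section 2.1, the conclusion of [1, Theorem 4.3] fails for the adaptive version as well.

## 5. Conclusion

With strictly decreasing weights, a constant first trial step and a safeguard satisfying (4), `SILSA` converges on all problems satisfying (A1)–(A3) exactly when $\sum\sqrt{\eta_k}<\infty$. This is the condition that would already suffice if the inertial terms were arbitrary errors of the permitted size. The safeguard $k^{-2}$ is therefore insufficient, while $k^{-p}$ suffices for every $p>2$.

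No power safeguard preserves the logarithmic worst-case complexity of the underlying method on strongly monotone equations with $hL<1$. The exact order is $\varepsilon^{-2/p}$. With a small cap, overwriting the oldest point removes both the divergence and the scalar trap.

Two questions remain open. One is whether the logarithm in Theorem 4.6(i) is attained. The other is whether sorting the columns by residual norm before forming (5) permits a weaker safeguard.
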